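# The topology of zero sets of strongly duplomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mapping $f:\mathbb R^m\to\mathbb R^m$ is strongly duplomonotone for $\sigma>0$ with constant $\bar\tau$ if the strong monotonicity inequality holds for the pairs $x$, $x-\tau f(x)$ with $0\le\tau\le\bar\tau$. We study how the zero set depends on the product $\sigma\bar\tau$. For $\sigma\bar\tau\le1$, every polytope and the cone over every finite simplicial complex occur, with $f$ piecewise affine. In contrast, suppose that $f$ is locally Lipschitz, and that either $f$ is semialgebraic with $\sigma\bar\tau>1$, or $\bar\tau=\infty$. Then the zero set has the local Euler characteristic of a manifold without boundary, and it is a single point or unbounded. In the semialgebraic case it is homeomorphic to a Euclidean space when $m\le3$, but can be singular when $m=4$. Some regularity is needed: we construct a continuous, non-Lipschitz example with $\sigma\bar\tau>1$ that vanishes exactly on a ball.

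**Keywords:** Generalized monotonicity, duplomonotone mapping, uniqueness of solutions, semialgebraic mapping, Lefschetz number, local cohomology.

## 1 Introduction

A continuous strongly monotone mapping on $\mathbb R^m$ has exactly one zero, see e.g. [2]. Motivated by biochemical reaction networks, Aragón Artacho and Fleming [1] introduced a weaker property. A function $f:\mathbb R^m\to\mathbb R^m$ is *strongly duplomonotone* for $\sigma>0$ with constant $\bar\tau>0$ if
$$\langle f(x-\tau f(x)),f(x)\rangle\le(1-\sigma\tau)\|f(x)\|^2\quad\text{for all }x\in\mathbb R^m,\ 0\le\tau\le\bar\tau. \tag{1}$$
Under a Lipschitz-type assumption, they proved that derivative-free algorithms drive $f$ to zero at a linear rate. They also noted that uniqueness is lost, since one of their linear examples vanishes on a line.

We ask how much of uniqueness survives. In particular, can the zero set be bounded without being a point? The answer depends on $\bar\tau$, which in [1] serves to keep step sizes away from zero. If $\sigma\bar\tau\le1$, every nonempty closed convex set occurs. For locally Lipschitz $f$, we prove that a bounded zero set is a single point in each of the following cases:

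- $f$ is semialgebraic, or more generally tame, and $\sigma\bar\tau>1$ (Theorem 3.2);
- (1) holds for all $\tau\ge0$, as it does for strongly monotone mappings and for the linear strongly duplomonotone ones (Theorem 3.5);
- $f$ is $\ell$-Lipschitz and $\sigma\bar\tau$ exceeds a constant depending only on $m$ and $\ell/\sigma$ (Corollary 3.7).

The closest results we know concern the Polyak–Łojasiewicz inequality. Rebjock and Boumal [9] showed that it makes the minimizers of a $C^2$ function a manifold. Boumal, Criscitiello and Rebjock [3, Corollary 1.4] proved that, for smooth functions on $\mathbb R^m$ satisfying the inequality globally, a compact set of minimizers is a point. They also credit this fact to Ben Nejma; see [11] for an extension of their work. These results need a differentiable gradient and fail for a Lipschitz one. Here $f$ need not be differentiable or a gradient, and its zero set need not be a manifold.

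What replaces smoothness is that, for $\sigma\tau>1$, the map $I-\tau f$ behaves like a reflection across the zero set. Our conclusions thus resemble Smith's theorem on fixed sets of involutions [10], although $I-\tau f$ need not be periodic or injective.

Section 2 contains the existence of zeros and the examples that delimit our results. Section 3 contains the main theorems.

Throughout, $f$ satisfies (1) and $Z:=f^{-1}(0)$. We write $\bar\tau=\infty$ when (1) holds for all $\tau\ge0$. The norm is Euclidean, and cohomology is singular. We refer to [6] for products, Alexander duality and the Lefschetz fixed point theorem.

## 2 Zero sets

**Definition 2.1.** The function $f$ is *ray-Lipschitz* if it is continuous and there is a continuous $\ell:\mathbb R^m\to(0,\infty)$ with
$$\|f(x-\tau f(x))-f(x)\|\le\ell(x)\,\tau\|f(x)\|\quad\text{for all }x\in\mathbb R^m,\ 0\le\tau\le\min\{\bar\tau,1/\sigma\}. \tag{2}$$
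It is *tame* if $\mathbb R^m$ has a locally finite topological triangulation such that every coordinate of $f$ has constant sign ($+$, $-$ or $0$) on each open simplex.

**Remark 2.2.** (i) Locally Lipschitz functions are ray-Lipschitz. So are continuous functions that satisfy hypothesis (13) of [1] for every initial point.

(ii) Semialgebraic functions are tame, as are all functions definable in an o-minimal expansion of the real field. Indeed, by [7, Chapter 8], the sphere $\mathbb R^m\cup\{\infty\}$ has a triangulation compatible with $\infty$ and with the sign sets. It suffices to delete the vertex $\infty$ and subdivide what remains.

We first adapt the convergence argument of [1]. The result is a discrete version of the classical retraction by a gradient flow.

**Proposition 2.3.** *If $f$ is ray-Lipschitz, then $Z$ is a retract of $\mathbb R^m$, hence nonempty and contractible. Moreover,*
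$$\operatorname{dist}(x,Z)\le 2\|f(x)\|/\sigma\quad\text{for all }x\in\mathbb R^m. \tag{3}$$

*Proof.* Put $\lambda=\lambda(x):=\min\{\bar\tau,1/\sigma,\sigma/\ell(x)^2\}$ and $x^+:=x-\lambda f(x)$. By (1) and (2),
$$\|f(x^+)\|^2\le(1-2\sigma\lambda+\ell(x)^2\lambda^2)\|f(x)\|^2\le(1-\sigma\lambda/2)^2\|f(x)\|^2 .$$
Hence $\|x^+-x\|\le\frac2\sigma(\|f(x)\|-\|f(x^+)\|)$, and the orbit of $x$ has length at most $2\|f(x)\|/\sigma$. Orbits starting in a bounded set therefore stay in a bounded set, on which $\lambda$ is bounded away from zero. So the iterates of $x\mapsto x^+$ converge locally uniformly. Their limit is a continuous map into $Z$ that fixes $Z$. $\square$

When $\sigma\bar\tau\le1$, zero sets can have boundaries and arbitrary polyhedral singularities.

**Example 2.4.** Both functions below satisfy $f(x-\tau f(x))=(1-\tau)f(x)$ for $0\le\tau\le1$, so (1) holds with $\sigma=\bar\tau=1$.

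(i) Let $f(x):=x-\Pi(x)$, where $\Pi$ is the projection onto a nonempty closed convex set. Then $Z$ is that set. The function $f$ is Lipschitz, and it is piecewise affine if the set is a polytope.

(ii) Given a simplicial complex $\mathcal K$ on $\{1,\dots,m\}$, let
$$t(x):=\max\Big\{0,\max_{J\notin\mathcal K}\min_{j\in J}x_j\Big\},\qquad f_i(x):=\min\{x_i,t(x)\}.$$
The point $x-\tau f(x)$ is obtained by applying $\varphi(s):=s-\tau\min\{s,t(x)\}$ to each coordinate. Since $\varphi$ is nondecreasing and $\varphi(0)=0$, we get $f_i(x-\tau f(x))=\varphi(f_i(x))=(1-\tau)f_i(x)$. Here $Z=\{x\ge0:\operatorname{supp}x\in\mathcal K\}$ is the cone over $\mathcal K$.

Large values of $\sigma\bar\tau$ do not make $Z$ affine. The graph of any Lipschitz map $g$ is the zero set of $f(u,v):=(0,v-g(u))$, which has $\sigma=1$ and $\bar\tau=\infty$. The next example shows that singularities also occur with $\sigma\bar\tau>1$. In the rest of this section we write
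$$y:=x-\tau f(x),\qquad Q:=\langle f(y),f(x)\rangle/\|f(x)\|^2\quad\text{for }x\notin Z,$$
so that (1) reads $Q\le1-\sigma\tau$.

**Example 2.5.** On $\mathbb C^2=\mathbb R^4$, let $\gamma:=1+i/2$, $f(0):=0$ and
$$f(x_1,x_2):=\gamma\,\frac{\big(x_1|x_2|^{3/2},\ x_2|x_1|^{3/2}\big)}{\max\{|x_1|,|x_2|\}^{3/2}} .$$
This function is semialgebraic. It is positively homogeneous and locally Lipschitz off the origin, hence Lipschitz. Its zero set $\{x_1x_2=0\}$ consists of two planes meeting at a point. We claim that (1) holds with $\sigma\bar\tau>1$.

By symmetry and homogeneity, assume $|x_1|=1$ and $|x_2|=\rho\in(0,1]$. With $a:=\tau\rho^{3/2}$, we have $y=((1-a\gamma)x_1,(1-\tau\gamma)x_2)$. Put
$$\rho':=\frac{\rho|1-\tau\gamma|}{|1-a\gamma|},\quad g_1:=\min\{1,\rho'^{\,3/2}\},\quad g_2:=\min\{1,\rho'^{\,-3/2}\},\quad v:=\frac{1-a}{\sqrt\rho}.$$
Then $g_1=\rho'^{\,3/2}g_2$ and
$$(1+\rho)Q=vg_1+(1-\tau)g_2 .$$
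If $a\ge1$, then $\tau\ge1$ and $Q\le0$, with strict inequality if $\tau>1$. Suppose now that $a<1$, so that $0<v\rho'\le\sqrt\rho\,|1-\tau\gamma|$.

- Let $\tau\le4/5$. Since $t\mapsto|1-t\gamma|$ decreases on $[0,4/5]$, we have $\rho'\le\rho$. Thus $g_2=1$, $vg_1\le\rho$ and $Q\le1-\tau/2$.
- Let $4/5\le\tau\le3/2$. Since $g_1\le\rho'$, we have $Q\le|1-\tau\gamma|+\max\{1-\tau,0\}\le\sqrt{13}/4<10/11$.
- Let $\tau\ge3/2$. Then $|1-\tau\gamma|\le\frac{\sqrt5}2\tau$ and $|1-\tau\gamma|^2\le\frac{13}4(\tau-1)^2$. Using $\rho\le\tau^{-2/3}$, we get
$$v^{3/2}g_1=(v\rho')^{3/2}g_2\le\tau^{-1/2}|1-\tau\gamma|^{3/2}g_2\le2(\tau-1)g_2 .$$
Hence $(1+\rho)Q\le g_1(v-v^{3/2}/2)\le16/27$.

In the last case, $|1-a\gamma|\ge1/\sqrt5$ also gives $vg_1\le\rho(5\tau/2)^{3/2}g_2\le4\tau^{5/6}g_2$. So there is $\tau_0\ge2$ such that $Q<0$ for all $\tau\ge\tau_0$ and all $\rho$.

Set $\sigma:=1/(11\tau_0)$. The bounds above give $Q\le1-\sigma\tau$ for $\tau\le\tau_0$. The function $Q$ extends continuously to $\rho=0$ with value $1-\tau$. By compactness, there is $\delta\in(0,1]$ with $Q\le-\delta$ for $\tau_0\le\tau\le2/\sigma$. Thus (1) holds with $\bar\tau=(1+\delta)/\sigma$.

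Without tameness, the condition $\sigma\bar\tau>1$ does not force a bounded zero set to be a point.

**Example 2.6.** Identify $\mathbb R^4$ with the quaternions, and let $\eta:=1/400$ and $\mu:=1+\eta$. For $w>0$, put
$$\xi(w):=\frac{w+\sqrt{w(\mu+\eta w)}\,\big(\mathbf i\cos\log\sqrt w+\mathbf j\sin\log\sqrt w\big)}{1+w}.$$
Define $f(x):=0$ for $\|x\|\le1$, and $f(x):=\xi(w)x$ for $w:=\|x\|^2-1>0$. Since $|\xi(w)|^2=\mu w/(1+w)$, we have $\|f(x)\|^2=\mu w$. So $f$ is continuous and $Z$ is the closed unit ball. We show that (1) holds with $\sigma=1$ and $\bar\tau=21/20$, and that $f$ is ray-Lipschitz.

Let $R:=\sqrt{(1-\tau)^2+\eta\tau^2}$ and $s:=\log R$. On $[0,\bar\tau]$ we have $1/401\le R^2\le1$, so $-\pi<s\le0$ and therefore $\cos s\cosh s\le1$. A direct computation gives $\|y\|^2-1=wR^2$. With $\xi:=\xi(w)$ and $\xi':=\xi(wR^2)$, we have
$$\langle f(y),f(x)\rangle=\|x\|^2\big(\langle\xi',\xi\rangle-\tau|\xi|^2\operatorname{Re}\xi'\big).$$
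It follows that
$$\mu(1+wR^2)Q=wR^2(1-\mu\tau)+MR\cos s,\qquad M:=\sqrt{(\mu+\eta w)(\mu+\eta wR^2)}. \tag{4}$$
Thus $Q\le1-\tau$ is equivalent to $MR\cos s\le\mu(1-\tau)+\eta wR^2$. Now
$$\mu+\eta wR\le M\le\mu+\eta wR\cosh s. \tag{5}$$
Using the upper bound when $\cos s\ge0$ and the lower bound otherwise, we only need to prove $R\cos s\le1-\tau$.

If $\tau\le399/401$, then $\mu(1+\tau)\le2$, which gives $R^2(1+\tau)\le1-\tau$. Hence
$$R\cos s\le R/\cosh s=2R^2/(1+R^2)\le1-\tau .$$
If $399/401\le\tau\le21/20$, then $|1-\tau|\le\tau/20$, so $\sqrt2\,|1-\tau|\le R\le\sqrt2\,\tau/20<e^{-3\pi/4}$. Hence $\cos s\le-1/\sqrt2$ and $R\cos s\le-|1-\tau|$. This proves (1).

Finally, $\|f(y)-f(x)\|^2=(1+R^2-2Q)\|f(x)\|^2\le4\|f(x)\|^2$. For small $\tau$, (4) and (5) give
$$Q\ge\min\{R\cos s,\ (1+\eta\cos s)/\mu-\tau\}=1-\tau+O(\tau^2),$$
uniformly in $x$. So $1+R^2-2Q=O(\tau^2)$, and (2) holds with a constant $\ell$.

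## 3 Uniqueness theorems for strongly duplomonotone equations

In this section $f$ is ray-Lipschitz and $\sigma\bar\tau>1$. Let $T(x):=x-\min\{\bar\tau,2/\sigma\}f(x)$. By (1),
$$\langle f(T(x)),f(x)\rangle<0\quad\text{for all }x\notin Z. \tag{6}$$
Thus $T$ fixes $Z$ pointwise and $T^{-1}(Z)=Z$. In particular $T^{-1}(z)=\{z\}$ for $z\in Z$, so $T$ has a local degree $d(z)$ at $z$.

For an open set $W\subset\mathbb R^m$ and a set $A$ with $A\cap W$ closed in $W$, write
$$H^p_A(W):=H^p(W,W\setminus A),\qquad\mathcal H^p_A(z):=\varinjlim_{W\ni z}H^p_A(W).$$
The coefficients are $\mathbb Z$ or $\mathbb F_2$. When $\mathcal H_Z^*(z;\mathbb Z)$ is finitely generated, the *local Euler characteristic* is
$$\chi(z):=\sum_p(-1)^p\operatorname{rank}\mathcal H^p_Z(z;\mathbb Z).$$
For a submanifold of codimension $q$, it equals $(-1)^q$ at interior points and $0$ at boundary points.

Given a compact subset $P$ of the unit sphere, the *cone pair* over $P$ of radius $r$ is
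$$C:=\{0\}\cup\{tv:v\in P,\ 0<t\le r\},\qquad C':=\{h\in C:\|h\|>r/2\}.$$

**Lemma 3.1.** *The degree $d=d(z)$ is independent of $z\in Z$, and $T^*$ acts on $\mathcal H^*_Z(z)$ as multiplication by $d$.*

*Proof.* Let $W$ be an open ball centred at $z$, and let $a\in H^p_Z(W)$. Choose a small cone pair $(C,C')$ over the whole sphere, and then a small open ball $B$ centred at $z$, so that $B+C$ and $T(B+C)$ lie in $W$, and $T(y+h)\ne y$ for $y\in B$, $h\in C'$. The maps
$$T_y:(C,C')\to(\mathbb R^m,\mathbb R^m\setminus\{0\}),\qquad T_y(h):=T(y+h)-y\qquad(y\in B)$$
are mutually homotopic, and $T_y$ has degree $d(y)$ when $y\in Z$. Hence $d$ is locally constant on $Z$, which is connected by Proposition 2.3.

Consider on $B\times C$ the three consecutive homotopies, with $0\le\lambda\le1$,
$$\big(T(y+\lambda h),\,h\big),\qquad\big(T(y+h),\,(1-\lambda)h+\lambda T_y(h)\big),\qquad\big(y+(1-\lambda)T_y(h),\,T_y(h)\big).$$
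Since $T$ fixes $Z$ and $T^{-1}(Z)=Z$, each takes a value in $Z\times\{0\}$ only if $y\in Z$ and $h=0$. Finally, deform $T_y$ into $T_z$. We conclude that $T\times\mathrm{id}$ and $\mathrm{id}\times T_z$ are homotopic as maps
$$(B,B\setminus Z)\times(C,C')\to(W,W\setminus Z)\times(\mathbb R^m,\mathbb R^m\setminus\{0\}).$$
Therefore $T^*a\times o=d\,a|_B\times o$, where $o$ generates $H^m(C,C')$. The cross product with $o$ is injective, so $T^*a=d\,a$ on $B$. $\square$

We now apply the Lefschetz theorem to $T$ near a zero. A Lefschetz theorem for semialgebraic maps was given by Brumfiel [4]; here the classical one for compact polyhedra suffices.

**Theorem 3.2.** *Let $f$ be ray-Lipschitz and tame, with $\sigma\bar\tau>1$. Regard $Z$ as a subcomplex of a triangulation as in Definition 2.1, and let $k:=\dim Z$. Then:*

(i) *$\chi(z)=d=(-1)^{m-k}$ for every $z\in Z$;*

(ii) *if $k\ge1$, each $(k-1)$-simplex of $Z$ is a face of exactly two $k$-simplices of $Z$;*

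(iii) *$Z$ is a single point or is unbounded;*

(iv) *if $m\le3$, then $Z$ is homeomorphic to $\mathbb R^k$.*

*Proof.* Fix $z\in Z$. Let $V$ be the union of the open simplices whose closures contain $z$, and put $X:=V\setminus Z$. A stellar subdivision makes $z$ a vertex without changing $V$. Then $(V,V\cap Z)$ is an open cone over the pair of links $(L,L_Z)$, so $\mathcal H^*_Z(z)=H^*(V,X)$.

We claim that $d\,\chi(z)=1$. If $X=\emptyset$, then $T$ is the identity near $z$, and $d=\chi(z)=1$. Otherwise $\mathcal H^0_Z(z)=0$ and $\mathcal H^{p+1}_Z(z)=\tilde H^p(X)$. These groups are finitely generated. By Lemma 3.1, there is a neighbourhood $V'\subset V$ of $z$ such that $T(V')\subset V$ and $T^*:\tilde H^*(X)\to\tilde H^*(V'\setminus Z)$ is $d$ times the restriction.

The set $L\setminus L_Z$ deformation retracts onto the compact subcomplex of the barycentric subdivision spanned by the barycentres outside $L_Z$. The retraction discards the other barycentric coordinates and renormalizes, so it keeps every point in its open simplex of $L$. Place a copy $N$ of this subcomplex in $X\cong(L\setminus L_Z)\times(0,1)$, so close to $z$ that $N\subset V'$. We obtain a deformation retraction $\pi:X\to N$ that keeps every point in its open simplex.

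The map $\pi T:N\to N$ has no fixed point. Indeed, if $\pi(T(x))=x$, then $x$ and $T(x)$ lie in the same open simplex. Hence $f_i(x)f_i(T(x))\ge0$ for all $i$, contrary to (6). Since $\pi T$ acts on $\tilde H^*(N)$ as multiplication by $d$, its Lefschetz number is $1-d\,\chi(z)$. This number must vanish, which proves the claim. Thus $\chi(z)=d=\pm1$.

The duality $H_p(V,X)\cong H^{m-p}_c(V\cap Z)$ gives
$$\chi(z)=\sum_{\Delta}(-1)^{m-\dim\Delta},$$
where $\Delta$ runs over the closed simplices of $Z$ that contain $z$, in the original triangulation. Taking $z$ inside a $k$-simplex yields (i). Taking $z$ inside a $(k-1)$-simplex with $n$ cofaces in $Z$ yields $n-1=1$, which is (ii).

If $Z$ is bounded and $k\ge1$, then by (ii) the sum of its $k$-simplices is a nonzero class in $H_k(Z;\mathbb F_2)$. This contradicts Proposition 2.3. If $k=0$, the connected set $Z$ is a point. This proves (iii).

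We turn to (iv). If $k=1$, then $Z$ is a tree with all degrees equal to two, hence a line. If $k=m$, then (ii) gives $Z=\mathbb R^m$, because any two $m$-simplices are joined by a chain of adjacent ones. It remains to treat $k=2$, $m=3$, where $d=-1$. By (ii), the link $L_Z$ of a vertex is a disjoint union of $n\ge1$ circles, so $\tilde H^0(X)$ has rank $n$ by duality. The trace of $\pi T$ on $H^0(N)$ is then $1-n$. This trace counts the components mapped into themselves, so $n=1$. Hence $Z$ is a contractible surface without boundary, that is, a plane. $\square$

By Example 2.5, assertion (iv) fails for $m=4$.

Next we drop tameness, so that $Z$ is no longer known to be a polyhedron. As a substitute for a triangulation, the rays $x-\tau f(x)$ provide cones that avoid $Z$ and detect its local cohomology.

**Lemma 3.3.** *Let $f$ be locally Lipschitz, with $\bar\tau=\infty$. For every nonempty $S\subset Z$ there are a point $z\in S$ and a compact polyhedron $P$ in the unit sphere, possibly empty, such that:*

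(i) *$s+tv\notin Z$ for all $s\in S$ near $z$, all $v\in P$ and all $0<t\le1$;*

(ii) *for small cone pairs $(C,C')$ over $P$, the map $h\mapsto z+h$ induces an injection $\mathcal H^*_Z(z)\to H^*(C,C')$, with either choice of coefficients;*

(iii) *$\sum_p(-1)^p\dim\mathcal H^p_Z(z;\mathbb F_2)=\chi(z)=d=\pm1$.*

*Proof.* Put $e(x):=-f(x)/\|f(x)\|$ for $x\notin Z$. With $t=\tau\|f(x)\|$, inequality (1) becomes
$$\langle f(x+te(x)),e(x)\rangle\ge\sigma t-\|f(x)\|\quad\text{for all }t\ge0. \tag{7}$$
For $z\in Z$, let $\Gamma(z)$ be the set of cluster points of $e(x)$ as $x\to z$. By (7), $\langle f(z+tv),v\rangle\ge\sigma t$ for $v\in\Gamma(z)$.

Choose a bounded open set $\Omega$ meeting $S$, and a Lipschitz constant $\ell>0$ for $f$ on the closed $1$-neighbourhood of $\Omega$. Triangulate the unit sphere by simplices of diameter at most $\sigma/(4\ell)$. For $z\in Z\cap\Omega$, let $P(z)$ be the union of the closed simplices that meet $\Gamma(z)$. Since $\|f(z+tv)\|\le\ell t$ for unit vectors $v$ and $t\le1$, we obtain
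$$\langle f(z+tv),v\rangle\ge\sigma t-2\ell t\cdot\frac{\sigma}{4\ell}=\frac{\sigma t}2\quad\text{for }v\in P(z),\ 0<t\le1. \tag{8}$$
For a small ball $B$ around $z$, the closure of $e(B\setminus Z)$ misses every closed simplex that misses $\Gamma(z)$. Hence $e(B\setminus Z)\subset P(z)$, and $P(z')\subset P(z)$ for $z'\in Z\cap B$.

There are only finitely many possible sets $P(z)$. Choose $z\in S\cap\Omega$ for which $P:=P(z)$ is minimal under inclusion. Then $P(s)=P$ for $s\in S$ near $z$, and (8) gives (i).

If $P=\emptyset$, then $z$ is interior to $Z$, and (ii) and (iii) are clear. Otherwise $\mathcal H^0_Z(z)=0$ and $\mathcal H^{p+1}_Z(z)=\varinjlim\tilde H^p(W\setminus Z)$. The maps $\iota_t(v):=z+tv$, for small $t$, and $e$ induce
$$\iota^*:\mathcal H^{p+1}_Z(z)\to\tilde H^p(P),\qquad e^*:\tilde H^p(P)\to\mathcal H^{p+1}_Z(z).$$
Under the identification $\tilde H^p(P)\cong H^{p+1}(C,C')$, the map in (ii) is $\iota^*$.

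Given a ball $W$ around $z$, fix a small $t$, and then a much smaller ball $B$ around $z$. For $x\in B\setminus Z$, slide $T(x)$ along its ray to $x+te(x)$. This avoids $Z$ by (7). Then move linearly to $z+te(x)$. This avoids $Z$ because $B+tP$ does. So $T$ and $\iota_te$ are homotopic maps $B\setminus Z\to W\setminus Z$, and Lemma 3.1 gives
$$e^*\iota^*=d\cdot\mathrm{id}. \tag{9}$$

By (8), for small $t$ the map $e\iota_t:P\to P$ has no fixed point. Using integer cohomology tensored with $\mathbb Q$, the Lefschetz theorem gives
$$1+\sum_p(-1)^p\operatorname{tr}\big(\iota^*e^*\mid\tilde H^p(P)\big)=0 .$$
If $d=0$, then $\iota^*e^*$ is nilpotent by (9), which contradicts this equation. So $d\neq0$. Then (9) shows that $\mathcal H^{p+1}_Z(z;\mathbb Z)$ has finite rank, and that the $p$th trace is $d$ times this rank. Thus $d$ divides $1$.

Now (9) makes $\iota^*$ injective for both choices of coefficients, which is (ii). In particular $\mathcal H^*_Z(z;\mathbb Z)$ is finitely generated, and the Lefschetz equation reads $d\,\chi(z)=1$. Finally, the Bockstein exact sequence passes to direct limits, so the Euler characteristic over $\mathbb F_2$ is also $\chi(z)$. $\square$

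We call such a point $z$ *generic* for $S$. From now on the coefficients are $\mathbb F_2$. The next lemma translates the cone along $S$ to compare the local cohomologies of $S$ and $Z$. It is in the spirit of homogeneity arguments for Euclidean neighbourhood retracts, cf. [5].

**Lemma 3.4.** *Under the assumptions of Lemma 3.3, let $W$ be open, let $S\subset A\subset Z\cap W$ be closed in $W$, and let $z$ be generic for $S$. Suppose that $a\in H^p_A(W)$ has nonzero image in $\mathcal H^p_Z(z)$, and that $b\in H^n_S(W)$ has nonzero germ in $\mathcal H^n_S(z)$. Then $p\le n$. Moreover:*

(i) *if $p=n$, then $Z=S$ near $z$, and $a$ and $b$ have the same germ at $z$;*

(ii) *if $p<n$, then $b$ has zero image in $\mathcal H^n_A(z)$.*

*Proof.* Shrink $W$ so that Lemma 3.3(i) holds for all $s\in S$. Take a cone pair over $P$, of radius at most $1$, with $z\pm C\subset W$. By Lemma 3.3(ii), the pullback $a_C\in H^p(C,C')$ of $a$ is nonzero.

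For $h\in C\setminus\{0\}$, Lemma 3.3(i) gives $z+h\notin Z$ and $z-h\notin S$. So there is a ball $B$ around $z$ such that $B\pm C\subset W$, $B+C'$ misses $Z$, and $B-C'$ misses $S$. The set
$$G:=\{y\in B:(y-C)\cap S=\emptyset\}$$
is open, misses $S$, and contains $(Z\cap B)\setminus S$. Hence $G\cup(B\setminus A)=B\setminus S$.

For $0\le\lambda\le1$, the point $\Phi_\lambda(y,h):=(y-\lambda h,\ y+(1-\lambda)h)$ lies in $S\times A$ only if $h=0$ and $y\in S$. So $\Phi_\lambda$ is a homotopy of maps
$$(B,B\setminus S)\times(C,C')\to(W,W\setminus S)\times(W,W\setminus A).$$
Since $B$ is contractible, the pullback of $a$ to $B\times(C,C')$ under $(y,h)\mapsto y+h$ is $1\times a_C$. Thus $\Phi_0^*(b\times a)=b|_B\times a_C$.

The map $(y,h)\mapsto y-h$ sends $(B,G)\times(C,C')$ to $(W,W\setminus S)$. By the Künneth formula, it pulls $b$ back to $\sum_ju_j\times\epsilon_j$, where $u_j\in H^*(B,G)$ and $(\epsilon_j)$ is a homogeneous basis of $H^*(C,C')$ with $\epsilon_1=a_C$. Thus $\Phi_1^*(b\times a)=\sum_j(u_j\smile a|_B)\times\epsilon_j$. Comparing the coefficients of $\epsilon_1$ gives
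$$b|_B=u_1\smile a|_B\ \text{ in }H^n_S(B),\qquad u_1\in H^{n-p}(B,G).$$

As $b|_B\ne0$, we have $u_1\ne0$, so $p\le n$. If $p=n$, then $H^0(B,G)\ne0$ forces $G=\emptyset$ and $u_1=1$, which gives (i). If $p<n$, then $u_1$ maps to zero in $H^{n-p}(B)$, so $b$ maps to zero in $H^n_A(B)$. $\square$

**Theorem 3.5.** *Let $f$ be locally Lipschitz, with $\bar\tau=\infty$. Then $\chi(z)=d=\pm1$ for every $z\in Z$, and $Z$ is a single point or is unbounded.*

*Proof.* The first assertion is Lemma 3.3 with $S=\{z\}$. For the second, we construct a substitute for the sum of the top-dimensional simplices.

Let $q$ be the least degree in which $\mathcal H^q_Z(z)\ne0$ for some $z$. Such a degree exists by Lemma 3.3(iii). The spectral sequence $H^i(W;\mathcal H^j_Z)\Rightarrow H^{i+j}_Z(W)$ of local cohomology [8, §1] shows that $W\mapsto H^q_Z(W)$ is a sheaf. The *support* of $c\in H^q_Z(W)$ is the set of points where its germ is nonzero. It is closed in $W$.

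For closed subsets $S\subset A$ of $W$, we use the exact sequence of a triple,
$$H^q_S(W)\to H^q_A(W)\to H^q_A(W\setminus S)\xrightarrow{\ \delta\ }H^{q+1}_S(W)\to H^{q+1}_A(W), \tag{10}$$
which is natural in $A$ and $W$. In particular, a class in $H^q_Z(W)$ supported in a closed set $A\subset Z\cap W$ lifts to $H^q_A(W)$.

Let $Z_0\ne\emptyset$ be the closure of $\{z:\mathcal H^q_Z(z)\ne0\}$. Call $c\in H^q_Z(W)$ *full* if its support is $Z_0\cap W$. We will show that there is a full class on $\mathbb R^m$.

*Step 1. The support of any nonzero $c\in H^q_Z(W)$ contains a point $z$ such that $c$ is full near $z$ and $\mathcal H^q_Z(z)\cong\mathbb F_2$.*

Let $z$ be generic for $S:=\operatorname{supp}c$, and let $b\in H^q_S(W)$ lift $c$. Apply Lemma 3.4(i) near $z$, with $A=Z$ and any nonzero germ $a\in\mathcal H^q_Z(z)$. It shows that $S=Z$ near $z$ and that $a$ is the germ of $c$.

*Step 2. Full classes glue.*

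Two full classes on the same open set are equal. Otherwise, Step 1 applied to their difference gives a point at which they have distinct nonzero germs in a group with two elements.

Let $O$ be the union of all open sets that carry a full class. By the sheaf property, there is a full class $c^*\in H^q_Z(O)$. Put $S:=\mathbb R^m\setminus O$. The zero class is full on $\mathbb R^m\setminus Z_0$, so $S\subset Z_0$. By Step 1, $Z_0\setminus S$ is dense in $Z_0$. Consequently,
$$\text{a class in }H^q_Z(W)\text{ whose support contains }(Z_0\setminus S)\cap W\text{ is full.} \tag{11}$$

*Step 3. The set $S$ is empty.*

Suppose not. Let $z$ be generic for $S$, and put $b:=\delta c^*\in H^{q+1}_S(\mathbb R^m)$. The germ of $b$ at $z$ is nonzero. Otherwise, by (10), $c^*$ would extend across $S$ near $z$. The extension would be full by (11), although $z\notin O$.

Since $Z_0\setminus S$ is dense in $Z_0$, the sets $Z$ and $S$ do not coincide near $z$. Lemma 3.4 with $A=Z$ therefore gives $\mathcal H^p_Z(z)=0$ for all $p\ge q+1$. Only degree $q$ remains, and Lemma 3.3(iii) gives $\mathcal H^q_Z(z)\cong\mathbb F_2$.

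Represent the generator by $c\in H^q_Z(W)$. Put $A:=(S\cap W)\cup\operatorname{supp}c$, and lift $c$ to $a\in H^q_A(W)$. By Lemma 3.4(ii) and (10), on a small ball $B$ around $z$ we have $b=\delta c_1$ for some $c_1\in H^q_A(B\setminus S)$. Regard $c_1$ as a class in $H^q_Z(B\setminus S)$, supported in $A$.

Since $\delta(c^*-c_1)=0$, the class $c^*-c_1$ extends to $B$. The germ of the extension at $z$ is $0$ or that of $c$. After shrinking $B$, we thus have $c^*=c_1$ or $c^*=c_1+c$ on $B\setminus S$. In both cases $c^*$ is supported in $A$ there, so $(Z_0\setminus S)\cap B\subset\operatorname{supp}c$. By (11), $c$ is full on $B$. This contradicts $z\notin O$.

*Step 4. Conclusion.*

We now have $c^*\in H^q_Z(\mathbb R^m)$ with support $Z_0\ne\emptyset$. Suppose that $Z$ is bounded, and take any $z\in Z$. Since $Z$ is compact and contractible, Alexander duality shows that $H^q_{\{z\}}(\mathbb R^m)\to H^q_Z(\mathbb R^m)$ is an isomorphism. Hence $c^*$ vanishes off $z$, and $Z_0=\{z\}$. As $z\in Z$ was arbitrary, $Z$ is a single point. $\square$

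Our two theorems exclude all the convex sets of Example 2.4(i) except the affine ones.

**Corollary 3.6.** *Under the assumptions of Theorem 3.2 or Theorem 3.5, if $Z$ is convex, then it is an affine subspace.*

*Proof.* Otherwise $Z$ has a relative boundary point $z$. Dilations with ratio greater than one, centred at a relative interior point, map the complement of $Z$ into itself and move $z$ out of $Z$. So, for each ball $W$ around $z$, there is a smaller ball $B$ for which the inclusion $B\setminus Z\to W\setminus Z$ is null-homotopic. Hence $\mathcal H^*_Z(z)=0$, contrary to $\chi(z)=\pm1$. $\square$

For globally Lipschitz functions, a finite value of $\bar\tau$ is enough for uniqueness.

**Corollary 3.7.** *For every $m$ and every $\kappa>0$ there is $\Theta(m,\kappa)<\infty$ with the following property. If $f$ is Lipschitz with constant $\ell\le\kappa\sigma$, and $\sigma\bar\tau\ge\Theta(m,\kappa)$, then $Z$ is a single point or is unbounded.*

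*Proof.* Otherwise there are such functions $f_n$, with $\sigma_n\bar\tau_n\to\infty$, whose zero sets have diameters $D_n\in(0,\infty)$. Choose zeros $z_n$ and put
$$g_n(x):=f_n(z_n+D_nx)/(\sigma_nD_n).$$
Each $g_n$ is $\kappa$-Lipschitz and strongly duplomonotone for $1$ with constant $\sigma_n\bar\tau_n$. Its zero set contains $0$ and has diameter one, so (3) gives $\|g_n(x)\|\ge(\|x\|-1)/2$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit is Lipschitz and satisfies (1) with $\sigma=1$ and $\bar\tau=\infty$. Its zero set is bounded and contains two points at distance one. This contradicts Theorem 3.5. $\square$

**Remark 3.8.** (i) By (3), $Z$ is bounded exactly when $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. Under the assumptions of Theorem 3.2, Theorem 3.5 or Corollary 3.7, the equation $f(x)=0$ therefore has a unique solution if and only if $\|f\|$ is coercive.

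(ii) The threshold $\sigma\bar\tau=1$ in Theorem 3.2 is exact, by Example 2.4. It is a nonsmooth phenomenon. Zero sets of real analytic functions are always cycles modulo two (see Sullivan [12]), so for analytic $f$ assertion (iii) follows from Proposition 2.3 for every $\bar\tau$.

(iii) The proof of Corollary 3.7 gives no explicit value of $\Theta(m,\kappa)$. The function in Example 2.6 is ray-Lipschitz but not locally Lipschitz. We do not know whether local Lipschitz continuity and $\sigma\bar\tau>1$ alone force a bounded zero set to be a point.
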